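\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathrm{diag}}

\title{Sharp limits to consistent inference in endemic compartmental models with over-dispersed reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum Poisson Approximate Likelihood (PAL) estimators are known to converge, up to identifiability, as the population size $n$ grows with the time horizon $T$ fixed. We determine what remains of this, for any estimator, once reporting is over-dispersed. We consider time-homogeneous, open-population compartmental models which approach a stable equilibrium, with one compartment observed through i.i.d.\ random reporting probabilities. When these are truncated normal, as in the PAL literature, the equilibrium level of the observed compartment can be estimated once $T\to\infty$, its variance once $T/\sqrt n\to\infty$, and its autocovariances once $T/n\to\infty$. We prove matching lower bounds with no logarithmic gap: at or below each threshold, no test separates two parameter values which agree on the preceding quantities. For $\mathrm{Beta}(a,b)$ reporting with $b\notin\{2,4\}$, the last two thresholds become $n^{\min(b,4)/2}$ and $n^{\min(b,2)}$. In the open SEIR model used to illustrate PALs, consistent estimation of the three rates requires $T/n\to\infty$, and this suffices in a neighbourhood of almost every parameter value. A larger population therefore needs a longer record.
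\end{abstract}

\section{Introduction}
Stochastic compartmental models are usually fitted to under-reported case counts, and their likelihoods are rarely computable. Whitehouse, Whiteley and Rimella \cite{wwr} introduced the PAL as a fast substitute. They proved that for a fixed time horizon $T$, as the population size $n\to\infty$, its maximiser approaches the set of parameters with the same limiting observations as the truth.

In that theorem the reporting probabilities are not random. Surveillance data are typically much more variable than this allows, so \cite[Sec.~6]{wwr} draws a new reporting probability at each time. It is natural to hope that consistency survives, at least if $n$ and $T$ both grow. The present work finds how fast $T$ must grow when the disease is endemic.

Consider for instance the over-dispersed example of \cite[Sec.~7.2]{wwr}. This is an SEIR model with immigration and emigration, with infection, progression and recovery rates $\beta,\rho,\gamma$, in which the number of infectives $I_t$ is observed through
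\[
y_t\sim\mathrm{Bin}(I_t,q_t),\qquad q_1,q_2,\ldots\ \text{i.i.d.\ normal, truncated to }[0,1].
\]
After a short transient, $I_t\approx n\iota+\sqrt n\,G_t$ for a constant $\iota$ and a stationary Gaussian process $G$. The level $\iota$ supplies one equation for three unknowns. The other two must come from $G$, whose effect on $y_t$ is smaller than the reporting noise by a factor $n^{-1/2}$. We show that information arrives in three stages.
\begin{enumerate}[label=Stage \arabic*.,start=0,leftmargin=*,itemsep=0pt]
\item Once $T\to\infty$, the largest report reveals $\iota$.
\item When $q_t$ lies within $n^{-1/2}$ of $1$, the report resolves $G_t$. Such times have frequency of order $n^{-1/2}$, so the variance of $G$ is revealed once $T/\sqrt n\to\infty$.
\item Two such times at a given lag occur with frequency of order $n^{-1}$, so the autocovariances of $G$ are revealed once $T/n\to\infty$.
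\end{enumerate}
Our main result is that nothing in the data allows any stage to be reached sooner. In particular, no estimator of $(\beta,\rho,\gamma)$ is consistent on an open set unless $T/n\to\infty$. This includes the exact maximum likelihood estimator. It holds even if the law of $q_t$ is known, and however small its variance is. The population size, which drives consistency in \cite{wwr}, has become the obstacle to it.

Section \ref{sec:lit} reviews related work and section \ref{sec:models} sets out the models. Section \ref{sec:est} constructs simple estimators for the three stages. Section \ref{sec:main} states the lower and upper bounds for a general class of models, covering both truncated normal and beta reporting, and outlines the proofs. Section \ref{sec:ex} returns to the SEIR model. Full proofs are in the appendices.

\section{Connections to the literature}\label{sec:lit}
\subsubsection*{Consistency results for approximate likelihoods}
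The closest work is \cite{wwr} and its sequel by Whitehouse \cite{lawpal}, which integrates out truncated normal reporting probabilities by Laplace approximation. The sequel proves asymptotically exact filtering for fixed $T$ and known parameters. On the basis of simulations of a closed SIR model, it suggests that parameter estimates may be consistent as $n,T\to\infty$ jointly. We address that question for open populations; closed populations are outside our assumptions. Numerical comparisons of PALs with particle filters appear in \cite{hao}. These papers do not give lower bounds.

\subsubsection*{Limits of inference for partially observed processes}
Moments and autocovariances of the data are used to fit partially observed branching processes in \cite{wilting,bmw}, with the scale of the population held fixed. The difficulty of fitting a deterministic SIR curve early in an outbreak is quantified in \cite{melikechi}. Minimax rates for finite hidden Markov models close to the i.i.d.\ case are obtained in \cite{abraham}. We are not aware of earlier thresholds relating $T$ to $n$ for endemic compartmental models with random reporting probabilities.

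\subsubsection*{Noise with a boundary}
That a singularity in a density changes the exponent of the Hellinger distance is classical \cite[Chs.~V--VI]{ih}, and our lemma \ref{lem:kernel} is a discrete calculation of that kind. The idea that a latent process can be learned from the few observations near a boundary is central to the work of Bibinger, Jirak and Rei{\ss} \cite{bjr} on volatility under one-sided errors. There the latent path is sampled at high frequency. Here it forgets its past between typical informative observations, which is why the variance and the autocovariances have different thresholds.

\subsubsection*{Probabilistic tools}
Proposition \ref{prop:hmm} is related to chain rules for Hellinger distance \cite{jayram} and to strong data processing inequalities \cite{pw,op}. Contraction coefficients involve the worst pair of hidden states, whereas our bound involves a random pair, and this lets us avoid logarithmic losses. Lemma \ref{lem:gauss} is a discrete-time relative of the strong approximations in \cite{kurtz,prodhomme}, and rests on a theorem of Bobkov \cite{bobkov}. Lemma \ref{lem:forget} combines drift and coalescence in the manner of \cite{hm}. The Lyapunov function in appendix \ref{app:seir} adapts the Volterra-type functions used in continuous time in \cite{korobeinikov}.

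\section{Models}\label{sec:models}
\subsection{Notation}
We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|_p$ for the $L^p$ norm of a random quantity, $\odot$ for the element-wise product and $\mb e_i$ for the $i$th basis vector. For nonzero $\mb v\in\mathbb R_{\ge0}^m$, $\bs\eta(\mb v)=\mb v/|\mb v|$. For laws $P,Q$ on a countable set, $\TV$ is total variation distance and
\[
H^2(P,Q)=\sum\big(\sqrt P-\sqrt Q\big)^2,\qquad \mathcal A(P,Q)=\sum\sqrt{PQ}=1-\tfrac12H^2(P,Q).
\]
We use the following standard facts: $H$ is a metric; $H^2$ is jointly convex; $\mathcal A$ is multiplicative over products, so $H^2$ is subadditive; $\TV\le H$; and $1-\TV\ge\mathcal A^2/2$. Constants $C$ may change between lines and depend on the model and on moment orders, but never on $n$ or on time indices. All bounds are for $n$ sufficiently large.

\subsection{Latent Compartmental Model}
We use the model of \cite[Sec.~3.2]{wwr} with time-homogeneous ingredients. There are $m$ compartments, an initial probability vector $\bs\pi_0$, survival probabilities $\bs\delta\in(0,1)^m$, an immigration vector $\bs\alpha\in\mathbb R_{\ge0}^m$, and row-stochastic matrices $\mb K_{\bs\eta}$ indexed by probability vectors. All but $m$ may depend on a parameter $\vt\in\Theta\subset\mathbb R^d$. The compartment counts start from $\mb x_0\sim\mathrm{Mult}(n,\bs\pi_0)$, and $\mb x_{t+1}$ is obtained from $\mb x_t$ in three steps.
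\begin{enumerate}[itemsep=0pt]
\item Each individual in compartment $i$ survives independently with probability $\delta^{(i)}$. The counts of survivors form $\bar{\mb x}_t$.
\item Each survivor in compartment $i$ moves independently according to row $i$ of $\mb K_{\bs\eta(\bar{\mb x}_t)}$.
\item An independent $\mathrm{Pois}(n\alpha^{(i)})$ number of immigrants joins each compartment $i$.
\end{enumerate}

\subsubsection*{SEIR example}
Take $m=4$, $\vt=(\beta,\rho,\gamma)\in(0,\infty)^3$ and
\begin{equation}\label{eq:seir}
\mb K_{\bs\eta}=\begin{bmatrix}e^{-\beta\eta^{(3)}}&1-e^{-\beta\eta^{(3)}}&0&0\\0&e^{-\rho}&1-e^{-\rho}&0\\0&0&e^{-\gamma}&1-e^{-\gamma}\\0&0&0&1\end{bmatrix},\qquad
\begin{aligned}\bs\pi_0&=[1-\varepsilon\;\;0\;\;\varepsilon\;\;0]^\top,\\ \bs\delta&=\delta\mb 1,\\ \bs\alpha&=(1-\delta)\bs\pi_0,\end{aligned}
\end{equation}
where $\delta,\varepsilon\in(0,1)$ are known. The example of \cite[Sec.~7.2]{wwr}, with its immigration rate read per capita, has $\delta=0.95$ and $\varepsilon=0.01$.

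\subsection{Observation model}
One compartment $o$ is observed, with $o=3$ in the SEIR example. Writing $X_t=x_t^{(o)}$,
\[
y_t\sim\mathrm{Bin}(X_t,q_t),\qquad q_t\overset{\text{iid}}\sim f,\qquad t=1,\ldots,T,
\]
where the $q_t$ are independent of the latent process. Given that process, the $y_t$ are independent with laws $W_{X_t}$, where
\[
W_x(y)=\int_0^1\binom xy q^y(1-q)^{x-y}f(q)\,dq .
\]
Incidence of a transition can be put in this form by adding a compartment which holds, for one time step, those who have just made it.

We treat both choices of $f$ suggested in \cite{wwr}: a $\mathrm{Beta}(a,b)$ density, or a normal density truncated to $[0,1]$. In the second case we set $a=b=1$. In either case $f(q)/(1-q)^{b-1}\to f_1\in(0,\infty)$ as $q\uparrow1$.

\subsection{Equilibrium and fluctuations}
Let $\Phi(\mb v)=\mb K_{\bs\eta(\mb v)}^\top\mb v$, with $\Phi(\mb0)=\mb0$, and $F(\mb v)=\Phi(\bs\delta\odot\mb v)+\bs\alpha$. The large population trajectory is $\bnu_0=\bs\pi_0$, $\bnu_{t+1}=F(\bnu_t)$. Assumption \ref{as:stable} below says that it converges to a stable fixed point $\bnu$. Put $\bar\bnu=\bs\delta\odot\bnu$ and $\mb K=\mb K_{\bs\eta(\bar\bnu)}$, let $\mb L$ be the Jacobian of $\Phi$ at $\bar\bnu$, and define
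\begin{equation}\label{eq:JV}
\mb J=\mb L\,\diag(\bs\delta),\qquad
\mb V=\mb L\,\diag\big(\bar\bnu\odot(\mb1-\bs\delta)\big)\mb L^\top+\diag(\bnu)-\mb K^\top\diag(\bar\bnu)\mb K .
\end{equation}
The linear noise approximation at equilibrium is the stationary solution of $\mb g_{t+1}=\mb J\mb g_t+\bs\epsilon_{t+1}$, with $\bs\epsilon_t$ i.i.d.\ $\mathcal N(\mb0,\mb V)$. With $G_t=g_t^{(o)}$, the quantities in the three stages are
\[
\iota(\vt)=\nu^{(o)},\qquad c_k(\vt)=\E[G_0G_k],\quad k\ge0 .
\]

\section{Estimators based on the largest reports}\label{sec:est}
The error of a sample autocovariance of $y_{1:T}$ is of order $n^2/\sqrt T$, against a signal of order $n$, so that statistic needs $T/n^2\to\infty$. We can often do better by averaging $\exp(uy_t/\sqrt n)$, which gives almost all the weight to times when $q_t$ is close to $1$.

\begin{lemma}\label{lem:exp}
Fix $u,\iota>0$ and let $\kappa_n=f_1\Gamma(b)(\iota\sqrt n)^{-b}$. If $x/n\to\iota$ and $y\sim W_x$, then
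\[
\E\big[e^{uy/\sqrt n}\big]=(1+o(1))\,\kappa_n\,u^{-b}\,e^{ux/\sqrt n}.
\]
\end{lemma}
\noindent See appendix \ref{app:exp} for the proof. The unknown factors $\kappa_n$ and $e^{u\iota\sqrt n}$ cancel from suitable ratios, leaving the moment generating function of $G$. Let $\langle\cdot\rangle$ denote the average over $t$ in the window $\mathcal T=\{t:T/3<t\le2T/3\}$, and let $Y_t=e^{y_t/\sqrt n}$. Define
\begin{equation}\label{eq:expstat}
\hat c_0=\log\frac{\langle Y_t\rangle\langle Y_t^3\rangle}{\langle Y_t^2\rangle^2}-b\log\frac43,\qquad
\hat c_k=\log\frac{\langle Y_tY_{t+k}\rangle}{\langle Y_t\rangle^2},\quad k\ge1 .
\end{equation}
When $b$ is large the edge is visited too rarely, and ordinary moments are better. With $\mu_i=\int q^if(q)\,dq$, the alternative is
\begin{equation}\label{eq:polystat}
\hat c_k=\frac1n\left(\langle U_{t,k}\rangle-\frac{\langle y_t\rangle\langle y_{t+k}\rangle}{\mu_1^2}\right),\qquad
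U_{t,0}=\frac{y_t(y_t-1)}{\mu_2}+\frac{y_t}{\mu_1},\qquad U_{t,k}=\frac{y_ty_{t+k}}{\mu_1^2},\quad k\ge1.
\end{equation}

\begin{algorithm}[H]
\caption{Estimator for stage $j\in\{0,1,2\}$}\label{alg}
\begin{algorithmic}[1]
\State $T\leftarrow\min(T,n^3)$
\State $\hat\iota\leftarrow\max_{t\in\mathcal T}y_t/n$
\State $\mathcal K\leftarrow\emptyset$, $\{0\}$ or $\{0,\ldots,\lfloor T/3\rfloor\}$ for $j=0$, $1$ or $2$ respectively
\State obtain $\hat c_0$ from \eqref{eq:expstat} if $b<4$, and otherwise from \eqref{eq:polystat}
\State for $k\in\mathcal K\setminus\{0\}$, obtain $\hat c_k$ from \eqref{eq:expstat} if $b<2$, and otherwise from \eqref{eq:polystat}
\State {\bf return} a minimiser $\hat\vt_{n,j}$ over $\Theta$ of $|\iota(\vt)-\hat\iota|+\sum_{k\in\mathcal K}2^{-k}\min\{1,|c_k(\vt)-\hat c_k|\}$
\end{algorithmic}
\end{algorithm}
\noindent For truncated normal reporting, algorithm \ref{alg} does not use the hyperparameters of $f$.

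\section{Thresholds for consistent estimation}\label{sec:main}
\subsection{Notation and definitions for the threshold results}
The horizon $T=T_n$ may depend on $n$. We write $P_n^{\vt}$ for the law of $y_{1:T_n}$, with the same $f$ for every $\vt$. An estimator is \emph{consistent at} $\vt$ if it converges to $\vt$ in $P_n^{\vt}$-probability. The three time scales are
\[
\tau_0=1,\qquad \tau_1=n^{\min(b,4)/2},\qquad \tau_2=n^{\min(b,2)} .
\]
They satisfy $\tau_1\le\tau_2\le n^2$, and equal $1,\sqrt n,n$ for truncated normal reporting. For $\vt^*\in\Theta$, define the nested equivalence classes $\Theta_0^*=\Theta$ and
\begin{align*}
\Theta_1^*&=\{\vt\in\Theta:\iota(\vt)=\iota(\vt^*)\},\\
\Theta_2^*&=\{\vt\in\Theta_1^*:c_0(\vt)=c_0(\vt^*)\},\\
\Theta_3^*&=\{\vt\in\Theta_2^*:c_k(\vt)=c_k(\vt^*)\text{ for all }k\ge1\}.
\end{align*}

\subsection{Assumptions}
\begin{assumption}\label{as:f}
The density $f$ is truncated normal, or $\mathrm{Beta}(a,b)$ with $b\notin\{2,4\}$.
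\end{assumption}
\begin{assumption}\label{as:stable}
For each $\vt\in\Theta$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\bnu_t$ converges to a vector $\bnu$ with positive entries, and $\nu_t^{(o)}>0$ for all $t\ge1$;
\item $\bs\eta\mapsto\mb K_{\bs\eta}$ is Lipschitz, and near $\bs\eta(\bar\bnu)$ it is twice continuously differentiable with a fixed set of zero entries;
\item $\mb J$ has spectral radius less than $1$.
\end{enumerate}
\end{assumption}
\begin{assumption}\label{as:cont}
The set $\Theta$ is compact, and $\iota,c_0,c_1,\ldots$ are continuous on it.
\end{assumption}
The values $b=2,4$ are excluded because logarithms then enter lemma \ref{lem:kernel}. Assumption \ref{as:stable} allows strong interaction between individuals, and holds for the SEIR example at every parameter value. Assumption \ref{as:cont} is needed only for the upper bound.

\subsection{Main theorems and outline of the proof}
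\begin{theorem}[Lower bound]\label{thm:lower}
Suppose assumptions \ref{as:f} and \ref{as:stable} hold. Fix $j\in\{0,1,2\}$, $\vt^*\in\Theta$ and $\vt\in\Theta_j^*$. There is $C<\infty$ such that, for every $A\ge1$ and all horizons $T_n\le A\tau_j$,
\[
\liminf_{n\to\infty}\big\{1-\TV(P_n^{\vt},P_n^{\vt^*})\big\}\ge e^{-CA}.
\]
Consequently, unless $T_n/\tau_j\to\infty$, every estimator is consistent at no more than one point of $\Theta_j^*$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose assumptions \ref{as:f}--\ref{as:cont} hold. Fix $j\in\{0,1,2\}$ and $\vt^*\in\Theta$. If $T_n/\tau_j\to\infty$, then the distance from $\hat\vt_{n,j}$ to $\Theta_{j+1}^*$ tends to zero in $P_n^{\vt^*}$-probability.
\end{theorem}

Thus a point of $\Theta_j^*\setminus\Theta_{j+1}^*$ can be distinguished from $\vt^*$ with vanishing error if and only if $T_n/\tau_j\to\infty$. Both theorems are proved in appendix \ref{app:main}. Theorem \ref{thm:upper} follows from a variance calculation and the ergodic theorem. The lower bound has four ingredients.

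\paragraph*{Sensitivity of one observation.} Changing $X_t$ by order $\sqrt n$ moves the law of $y_t$ by $O(\tau_2^{-1/2})$ in $H^2$. Averaging over a symmetric change of that size moves it by $O(\tau_1^{-1})$. Changing $X_t$ by order one moves it by $O(\tau_2^{-1})$.

\paragraph*{Dependence needs two informative observations.} For any hidden Markov model on countable spaces, we bound the $H^2$ distance between the law of the observations and the product of its marginals by a sum of \emph{products of two} such sensitivities. This turns $\tau_2^{-1/2}$ into $\tau_2^{-1}$.

\paragraph*{The latent process.} Two copies of the population can be coupled so that they merge geometrically fast, which makes the sum over lags converge. Also, after a transient of length $O(\log n)$, $X_t$ can be coupled to $n\iota+\sqrt nG_t$ to within $O(1)$ individuals. It follows that a stretch of $o(\tau_2)$ observations is asymptotically indistinguishable from an i.i.d.\ sample whose law depends on $\vt$ only through $(\iota,c_0)$. A stretch of $o(\tau_1)$ observations depends only on $\iota$ in the same sense.

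\paragraph*{Blocks.} We split the record into the transient and $O(A)$ further blocks. The blocks are asymptotically independent, and on each of them the laws under $\vt$ and $\vt^*$ have affinity bounded away from zero.

\section{Discussion and examples}\label{sec:ex}
\subsection{The over-dispersed SEIR model}
\begin{proposition}\label{prop:seir}
In model \eqref{eq:seir}, assumption \ref{as:stable} holds at every $\vt\in(0,\infty)^3$, and $\iota,c_0,c_1,\ldots$ are real analytic there. There are lags $k_1,k_2,k_3$ such that, for Lebesgue-almost every $\vt$,
\begin{equation}\label{eq:dets}
\frac{\partial\iota}{\partial\beta}\ne0,\qquad
\det\frac{\partial(\iota,c_0)}{\partial(\beta,\gamma)}\ne0,\qquad
\det\frac{\partial(c_{k_1},c_{k_2},c_{k_3})}{\partial(\beta,\rho,\gamma)}\ne0 .
\end{equation}
\end{proposition}
\noindent See appendix \ref{app:seir} for the proof. It leads to the following conditions, where the rates not listed are known.
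\begin{center}
\begin{tabular}{cccc}
\hline
$j$ & Unknown rates & Truncated normal reporting & $\mathrm{Beta}(a,b)$ reporting\\
\hline
0 & $\beta$ & $T\to\infty$ & $T\to\infty$\\
1 & $\beta,\gamma$ & $T/\sqrt n\to\infty$ & $T/n^{\min(b,4)/2}\to\infty$\\
2 & $\beta,\rho,\gamma$ & $T/n\to\infty$ & $T/n^{\min(b,2)}\to\infty$\\
\hline
\end{tabular}
\end{center}

\begin{corollary}\label{cor}
Consider model \eqref{eq:seir} under assumption \ref{as:f}. Let $\Theta\subset(0,\infty)^3$ be a closed ball of positive radius in the $j+1$ unknown rates of row $j$, centred at $\vt^\circ$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If some estimator is consistent at every point of $\Theta$, then $T_n/\tau_j\to\infty$.
\item For almost every $\vt^\circ\in(0,\infty)^3$ and all sufficiently small radii, $\hat\vt_{n,j}$ is consistent at every point of $\Theta$ whenever $T_n/\tau_j\to\infty$.
\end{enumerate}
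\end{corollary}
\begin{proof}
The classes $\Theta_j^*$ are the level sets of a continuous map from a $(j+1)$-dimensional ball to $\mathbb R^j$. By the Borsuk--Ulam theorem one of them has two points, so (i) follows from theorem \ref{thm:lower}. If \eqref{eq:dets} holds at $\vt^\circ$, the inverse function theorem makes every class $\Theta_{j+1}^*$ a singleton on a small ball. Then (ii) follows from theorem \ref{thm:upper}.
\end{proof}

Part (i) applies around every parameter value, including the value $(0.8,0.1,0.2)$ simulated in \cite[Sec.~7.2]{wwr}. It is remarked there that maximising the PAL jointly over $q_{1:T}$ and $\vt$ recovers both as $n\to\infty$ with $T$ fixed. Theorem \ref{thm:lower} with $j=0$ shows that this can only be read as convergence to a set which does not determine $\vt$. There is no conflict with the simulations in that section, which hold $\vt$ at its true value.

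\subsection{Opportunities for further research}
We have not shown that maximum PAL estimators attain these thresholds. Stages 1 and 2 rely on the second-order structure of the latent process, which a Poisson approximation need not reproduce, so it is unclear that they do. We also leave open the cases $b\in\{2,4\}$, and the horizon needed to separate points within $\Theta_3^*$.

Seasonal forcing and random transmission rates, as in the rotavirus and measles models of \cite{wwr}, are not covered. Both keep the latent process moving on the scale $n$. Theorem \ref{thm:lower} suggests that such movement, or outside information, is what makes it practical to fit several transmission parameters to over-dispersed endemic data from a large population.

\appendix
\section{Proof for section \ref{sec:est}}\label{app:exp}
\begin{proof}[Proof of lemma \ref{lem:exp}]
Let $h=1-e^{-u/\sqrt n}$, so that $hx\sim u\iota\sqrt n$. The binomial generating function gives
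\[
\E\big[e^{uy/\sqrt n}\big]=e^{ux/\sqrt n}\int_0^1\{1-(1-q)h\}^xf(q)\,dq .
\]
The integral over $q<1/2$ is at most $e^{-hx/2}=o(\kappa_n)$. With $w=(1-q)hx$, the remainder is
\[
(hx)^{-b}\int_0^{hx/2}(1-w/x)^x\,w^{b-1}\frac{f(q)}{(1-q)^{b-1}}\,dw .
\]
The integrand is at most $Ce^{-w}w^{b-1}$, so the integral tends to $f_1\Gamma(b)$ by dominated convergence.
\end{proof}

\section{Proofs and supporting results for section \ref{sec:main}}\label{app:main}
Assumptions \ref{as:f} and \ref{as:stable} are in force throughout. We write $b_2=\min(b,2)$ and $b_4=\min(b,4)$.

\subsection{Sensitivity of one observation}
\begin{lemma}\label{lem:kernel}
For integers $0\le x'<x$ and $1\le d\le x/2$,
\begin{align}
H^2(W_x,W_{x'})&\le C\,\{(x-x')/x\}^{b_2},\label{eq:first}\\
H^2\big(\tfrac12W_{x+d}+\tfrac12W_{x-d},\,W_x\big)&\le C\,(d/x)^{b_4}.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
The density $f$ is the $\mathrm{Beta}(a,b)$ density times a Lipschitz function $\chi$ bounded away from zero, with $\chi\equiv1$ if $b\ne1$. Let $w_c(k)=\Gamma(k+c)/\{k!\,\Gamma(c)\}\asymp(k+1)^{c-1}$. For $0\le y\le x$, and with $Q\sim\mathrm{Beta}(y+a,x-y+b)$,
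\begin{equation}\label{eq:W}
W_x(y)=\frac{w_a(y)\,w_b(x-y)}{w_{a+b}(x)}\,\E[\chi(Q)]\asymp\frac{(y+1)^{a-1}(x-y+1)^{b-1}}{(x+1)^{a+b-1}} .
\end{equation}
Hence, for all real $k\ge1$,
\begin{equation}\label{eq:tail}
W_x\{y:x-y\le k\}\le C(k/x)^b .
\end{equation}
This follows by summation for $k\le x/2$ and is trivial otherwise. For $i\in\{2,4\}$ we have $i\ne b$, so
\begin{equation}\label{eq:mom}
\sum_yW_x(y)\min\Big\{1,\frac d{x-y}\Big\}^i\le\Big(\frac dx\Big)^i+C\int_{d/x}^1u^{i-1}\Big(\frac d{ux}\Big)^bdu\le C\Big(\frac dx\Big)^{b_i}.
\end{equation}

By \eqref{eq:tail}, the set $\{y>x-2d\}$ has mass at most $C(d/x)^b$ under each of $W_x$ and $W_{x\pm d}$. It therefore contributes at most $C(d/x)^b$ to each Hellinger sum below. For any other $y$, put $k=x-y\ge2d$ and $\ell_\pm=\log\{W_{x\pm d}(y)/W_x(y)\}$.

The increment of $\log w_c$ at $l$ is $\log\{(l+c)/(l+1)\}=O(1/(l+1))$, and its second difference is $O(1/(l+1)^2)$. Replacing $x$ by $x\pm d$ changes the law of $Q$ monotonically in the stochastic order and changes its mean by at most $2d/x$. So it changes $\log\E[\chi(Q)]$ by at most $Cd/x$. As $k\le x$, we get $|\ell_\pm|\le Cd/k$, and thus
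\[
\big(\sqrt{W_{x\pm d}(y)}-\sqrt{W_x(y)}\big)^2\le C(d/k)^2W_x(y).
\]
Now \eqref{eq:mom} with $i=2$ proves \eqref{eq:first} for $x-x'\le x/2$. For larger differences it is trivial.

If $b<2$, \eqref{eq:second} follows from \eqref{eq:first} by convexity. If $b>2$, then $\chi\equiv1$ and the second differences give $|\ell_++\ell_-|\le C(d/k)^2$. Hence $|\frac12(e^{\ell_+}+e^{\ell_-})-1|\le C(d/k)^2$, and the term at $y$ in \eqref{eq:second} is at most $C(d/k)^4W_x(y)$. Apply \eqref{eq:mom} with $i=4$.
\end{proof}

\subsection{An inequality for hidden Markov models}
Let $\Delta(u,v)=(u-v)^2/(u+v)$ for $u,v\ge0$, with $\Delta(0,0)=0$. For laws $P,Q$ let $\Delta(P,Q)=\sum_z\Delta(P(z),Q(z))$. Then $H^2\le\Delta$.

\begin{lemma}\label{lem:mart}
If $M_0,\ldots,M_k$ is a non-negative martingale with $M_0$ constant, then
$\E\Delta(M_k,M_0)\le4\sum_{s=1}^k\E\Delta(M_s,M_{s-1})$.
\end{lemma}
\begin{proof}
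The case $M_0=0$ is trivial, so by homogeneity take $M_0=1$. The function $\phi(u)=\Delta(u,1)=u-3+4/(u+1)$ has bounded derivative, and
\[
\phi(u)-\phi(v)-\phi'(v)(u-v)=\frac{4(u-v)^2}{(u+1)(v+1)^2}\le4\Delta(u,v).
\]
Put $u=M_s$ and $v=M_{s-1}$, take expectations and sum.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $\pi$ be a law and $W,R$ Markov kernels on countable spaces. Let $\Pi(y,z)=\sum_x\pi(x)W_x(y)R_x(z)$, with marginals $\Pi_1,\Pi_2$. If $x,x'$ are independent with law $\pi$, then
\[
\Delta(\Pi,\Pi_1\otimes\Pi_2)\le2\,\E\big[H^2(W_x,W_{x'})\,H^2(R_x,R_{x'})\big].
\]
\end{lemma}
\begin{proof}
Fix $y,z$ and abbreviate $w=W_x(y)$, $w'=W_{x'}(y)$, $r=R_x(z)$, $r'=R_{x'}(z)$. At $(y,z)$ we have $\Pi-\Pi_1\Pi_2=\frac12\E[(w-w')(r-r')]$. Factorise each difference as a difference of squares and apply the Cauchy--Schwarz inequality:
\[
(\Pi-\Pi_1\Pi_2)^2\le\E\big[(\sqrt w-\sqrt{w'})^2(\sqrt r-\sqrt{r'})^2\big]\;\E\big[(w+w')(r+r')\big].
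\]
The last factor equals $2(\Pi+\Pi_1\Pi_2)$. Divide by $\Pi+\Pi_1\Pi_2$ and sum over $y,z$.
\end{proof}

\begin{proposition}\label{prop:hmm}
Let $(x_t,y_t)_{t=1}^N$ be any hidden Markov model on countable spaces. Let $P$ be the law of $y_{1:N}$ and $p_t$ that of $y_t$. For $s\le t$ let $R_x^{s,t}$ be the law of $y_t$ given $x_s=x$, and put $a_{s,t}=\|H^2(R^{s,t}_{x_s},R^{s,t}_{\tilde x_s})\|_2$, where $\tilde x_s$ is an independent copy of $x_s$. Then
\[
H^2\Big(P,\bigotimes_{t=1}^Np_t\Big)\le512\sum_{s<t}a_{s,s}\,a_{s,t}.
\]
\end{proposition}
\begin{proof}
The law $P$ is absolutely continuous with respect to $Q=\bigotimes_tp_t$. Apply lemma \ref{lem:mart} under $Q$ to the likelihood ratios $P(y_{1:t})/Q(y_{1:t})$. By homogeneity of $\Delta$ this gives
\[
\Delta(P,Q)\le4\sum_t\E\,\Delta\big(P(y_t=\cdot\mid y_{1:t-1}),\,p_t\big),
\]
where $\E$ is under the model. Next, for each $t$ and $z$, apply lemma \ref{lem:mart} to the martingale $M_s=P(y_t=z\mid y_{1:s})$, $0\le s<t$, and sum over $z$. Writing $\Pi^{s,t}$ for the law of $(y_s,y_t)$ given $y_{1:s-1}$, and using homogeneity again,
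\[
\Delta(P,Q)\le16\sum_{s<t}\E\,\Delta\big(\Pi^{s,t},\Pi_1^{s,t}\otimes\Pi_2^{s,t}\big).
\]
Given $x_s$, the variables $y_s$, $y_t$ and $y_{1:s-1}$ are independent. So lemma \ref{lem:pair} applies with $\pi$ the law of $x_s$ given $y_{1:s-1}$, and
\[
\Delta(P,Q)\le32\sum_{s<t}\E\big[H^2(R^{s,s}_x,R^{s,s}_{x'})\,H^2(R^{s,t}_x,R^{s,t}_{x'})\big].
\]
Here $x,x'$ are conditionally independent draws from $\pi$, and unconditionally each has the law of $x_s$. The triangle inequality through an independent $\tilde x_s$ gives $\|H^2(R^{s,t}_x,R^{s,t}_{x'})\|_2\le4a_{s,t}$ for $t\ge s$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The latent process}
Choose a norm $|\cdot|_*$ on $\mathbb R^m$ and $r<1$ such that the induced norm of $\mb J$ is less than $r$. Let $t_n=\lceil\log n/\log(1/r)\rceil$, so that $nr^t\le1$ for $t\ge t_n$. For nonzero $\mb v,\mb v'\in\mathbb R^m_{\ge0}$,
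\begin{equation}\label{eq:eta}
|\mb v|\,|\bs\eta(\mb v)-\bs\eta(\mb v')|\le2|\mb v-\mb v'| .
\end{equation}
It follows that $\Phi$ and $F$ are Lipschitz on $\mathbb R_{\ge0}^m$.

We use the following theorem of Bobkov \cite{bobkov}. If $\xi_i$ are independent and centred with $\sum\E\xi_i^2=1$, then for $p\ge1$ the $p$-Wasserstein distance between $\sum\xi_i$ and $\mathcal N(0,1)$ is at most $C_p(\sum\E|\xi_i|^{p+2})^{1/p}$. The quantile coupling is optimal for all $p$ at once. So if $S$ is any binomial variable, generated from $Z\sim\mathcal N(0,1)$ by that coupling, then
\begin{equation}\label{eq:bobkov}
\big\|S-\E S-\sqrt{\mathrm{Var}\,S}\;Z\big\|_p\le C_p .
\end{equation}
Taking limits gives the same bound for Poisson variables.

\begin{lemma}\label{lem:gauss}
For each fixed $t$, $\mb x_t/n\to\bnu_t$ in probability. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item outside an event of probability $O(n^{-N})$ for every $N$, $|\mb x_t-n\bnu|\le C(n^{3/4}+nr^t)$ for all $t\le n^3$;
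\item $(\mb x_t)$ and $(\mb g_t)$ can be coupled so that $\|\mb x_t-n\bnu-\sqrt n\,\mb g_t\|_p\le C(1+nr^t)$ for all $p\ge1$ and $t\le n^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The total $|\mb x_t|$ is stochastically smaller than $n+\mathrm{Pois}(n|\bs\alpha|/(1-\max_i\delta^{(i)}))$, so $\|\mb x_t\|_p\le Cn$. Put $\bs\zeta_0=\mb x_0-n\bs\pi_0$ and
\[
\bs\zeta_{t+1}=\mb x_{t+1}-nF(\mb x_t/n)=\{\mb x_{t+1}-\Phi(\bar{\mb x}_t)-n\bs\alpha\}+\{\Phi(\bar{\mb x}_t)-\Phi(\bs\delta\odot\mb x_t)\}.
\]
Conditional binomial and Poisson moment bounds, with the Lipschitz property of $\Phi$, give $\|\bs\zeta_t\|_p\le C\sqrt n$. The first claim follows because $F$ is Lipschitz.

Let $\Omega=\{\max_{t\le n^3}|\bs\zeta_t|\le n^{3/4}\}$. By Markov's inequality its complement has probability $O(n^{-N})$ for every $N$. Take a $|\cdot|_*$-ball around $\bnu$ on which $F$ is an $r$-contraction, and $t_0$ such that $\bnu_{t_0}$ is in its interior. On $\Omega$, for large $n$, $\mb x_{t_0}/n$ is in the ball, and by induction $\mb x_t/n$ remains there until time $n^3$. Hence on $\Omega$, for all $t\le n^3$,
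\[
|\mb x_t-n\bnu|\le Cnr^t+C\sum_{s\le t}r^{t-s}|\bs\zeta_s| .
\]
This proves (a). Using $\|\mb x_t\|_{2p}\le Cn$ off $\Omega$, it also gives
\begin{equation}\label{eq:apriori}
\|\mb x_t-n\bnu\|_p\le C(\sqrt n+nr^t).
\end{equation}

For (b), generate each time step by a fixed finite list of draws: the survival binomials, each multinomial row as successive binomials, and the immigration counts. Generate each draw from a new standard normal $Z$ by the conditional quantile coupling. Consider one draw. Let $n\mb w$ list $\mb x_t$ and the earlier draws in this step. Let $n\mb w^\circ$ be its value when $\mb x_t=n\bnu$ and those draws equal their conditional means. The draw has conditional mean $n\mu(\mb w)$ and variance $n\sigma^2(\mb w)$, for functions not depending on $n$ with $\sigma^2(\mb w)\le\mu(\mb w)\le C(1+|\mb w|)$.

The success probability in a multinomial row is $K_{\bs\eta}^{(i,l)}/\sum_{l'\ge l}K_{\bs\eta}^{(i,l')}$, with $0/0=0$. By assumption \ref{as:stable}, near $\mb w^\circ$ it is identically $0$, identically $1$, or twice continuously differentiable with values in $(0,1)$. In the last case the number of trials is a linear function of $n\mb w$ which is positive at $n\mb w^\circ$. So for every draw, $\mu$ is twice continuously differentiable and $\sigma$ is Lipschitz near $\mb w^\circ$. With the growth bound, this gives for \emph{all} possible $\mb w$
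\begin{gather*}
|\mu(\mb w)-\mu(\mb w^\circ)|+|\sigma(\mb w)-\sigma(\mb w^\circ)|\le C|\mb w-\mb w^\circ|,\\
|\mu(\mb w)-\mu(\mb w^\circ)-\nabla\mu(\mb w^\circ)^\top(\mb w-\mb w^\circ)|\le C|\mb w-\mb w^\circ|^2 .
\end{gather*}
By \eqref{eq:bobkov}, \eqref{eq:apriori} and induction over the list, $\|\mb w-\mb w^\circ\|_p\le C(n^{-1/2}+r^t)$ for all $p$. Each draw therefore equals
\[
n\mu(\mb w^\circ)+n\nabla\mu(\mb w^\circ)^\top(\mb w-\mb w^\circ)+\sqrt n\,\sigma(\mb w^\circ)Z
\]
up to an error of $L^p$ norm at most $C(1+nr^{2t})$. Composing these expansions,
\[
\mb x_{t+1}-n\bnu=\mb J(\mb x_t-n\bnu)+\sqrt n\,\bs\epsilon_{t+1}+\mb r_{t+1},\qquad\|\mb r_{t+1}\|_p\le C(1+nr^{2t}),
\]
where $\bs\epsilon_{t+1}$ is a fixed linear function of this step's normal variables. Survival contributes the first term of $\mb V$ in \eqref{eq:JV} to its covariance. The multinomial rows contribute $\diag(\mb K^\top\bar\bnu)-\mb K^\top\diag(\bar\bnu)\mb K$, and immigration contributes $\diag(\bs\alpha)$. These sum to $\mb V$.

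Draw $\mb g_0$ independently from the stationary law and drive $(\mb g_t)$ by these $\bs\epsilon_t$. The norm in (b) is then at most $Cnr^t+C\sum_{s<t}r^{t-1-s}(1+nr^{2s})\le C(1+nr^t)$.
\end{proof}

\begin{lemma}\label{lem:forget}
There are $r_1<1$ and a Markov coupling of two copies of the latent process with the following property. If $t_n\le s\le t\le n^3$, and the coupling starts at time $s$ from $\mb x_s$ and an independent copy $\mb x'_s$, then
\[
\big\|H^2(W_{X_t},W_{X'_t})\big\|_2\le C\tau_2^{-1/2}r_1^{t-s}+Cn^{-10}.
\]
\end{lemma}
\begin{proof}
Given states $\mb x,\mb x'$, pair off as many individuals as possible within each compartment, leaving $D=|\mb x-\mb x'|$ unpaired. The members of a pair survive or die together, and then move according to a maximal coupling of their two transition rows. Distinct pairs and unpaired individuals use independent randomness. The two populations receive the same immigrants. Denote the survivors by $\bar{\mb x},\bar{\mb x}'$ and the new states by $\mb x_+,\mb x'_+$.

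Suppose $\mb x,\mb x'$ are within $Cn^{3/4}$ of $n\bnu$. Always $|\bar{\mb x}-\bar{\mb x}'|\le D$. There are at most $|\bar{\mb x}|$ surviving pairs, so by \eqref{eq:eta} the expected number which separate is at most $CD$. Conditional independence then gives
\[
\E|\mb x_+-\mb x'_+-\Phi(\bar{\mb x})+\Phi(\bar{\mb x}')|\le C\sqrt D,\qquad
\E|\bar{\mb x}-\bar{\mb x}'-\bs\delta\odot(\mb x-\mb x')|\le C\sqrt D .
\]
The map $\Phi$ is Lipschitz, homogeneous of degree one, and continuously differentiable near $\bar\bnu$. Both $\bar{\mb x}/n$ and $\bar{\mb x}'/n$ tend to $\bar\bnu$ in probability, uniformly over the states considered. Hence $\E|\Phi(\bar{\mb x})-\Phi(\bar{\mb x}')-\mb L(\bar{\mb x}-\bar{\mb x}')|=o(1)D$. With $d=|\mb x-\mb x'|_*$ we obtain, for large $n$,
\[
\E|\mb x_+-\mb x'_+|_*\le rd+C\sqrt d .
\]
Choose $d_0$ so that the right side is at most $(1+r)d/2$ for $d\ge d_0$. If every unpaired individual dies, then $\mb x_+=\mb x'_+$. For $d<d_0$ this has probability at least some $p_0>0$.

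Let $M=2d_0/p_0$ and $\Lambda=d+M\,\mathbb I[d>0]$, and let $\Lambda_+$ be its value after the step. If $d\ge d_0$, then $\E\Lambda_+\le(1+r)d/2+M$. If $0<d<d_0$, then $\E\Lambda_+\le d_0+(1-p_0)M=(1-p_0/2)M$. If $d=0$, then $\Lambda_+=0$. So $\E\Lambda_+\le r_0\Lambda$ for a constant $r_0<1$.

Iterate this until either copy leaves the region considered, and control that event by lemma \ref{lem:gauss}(a) and \eqref{eq:apriori}. With $\omega=|X_t-X'_t|/\sqrt n$, we get $\E\omega\le C(r_0^{t-s}+n^{-N})$ for every $N$. Also $\E\omega^7\le C$ by \eqref{eq:apriori}, so the Cauchy--Schwarz inequality gives $\E\omega^4\le C(r_0^{t-s}+n^{-N})^{1/2}$. Outside an event of probability $O(n^{-N})$ we have $X_t\ge n\iota/2$, and then \eqref{eq:first} gives $H^2(W_{X_t},W_{X_t'})\le C\tau_2^{-1/2}\omega^{b_2}$. Since $\|\omega^{b_2}\|_2\le(\E\omega^4)^{b_2/4}$, the claim follows with $r_1=r_0^{b_2/8}$ and $N$ large.
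\end{proof}

\subsection{The lower bound}
Let $x^\circ=\lfloor n\iota\rfloor$. Let $\xi_t$ be $\sqrt n\,G_t$ rounded towards zero, and replaced by $0$ if its modulus exceeds $x^\circ/2$. The law $p^\circ=\E W_{x^\circ+\xi_t}$ depends on $\vt$ only through $(\iota,c_0)$. For an interval $B$ of times, write $P_B$ for the law of $(y_t)_{t\in B}$.

\begin{proposition}\label{prop:iid}
If $B\subset[t_n,n^3]$ is an interval containing $l$ times, then
\[
H^2\big(P_B,(p^\circ)^{\otimes l}\big)\le Cl/\tau_2,\qquad H^2\big(P_B,W_{x^\circ}^{\otimes l}\big)\le Cl/\tau_1 .
\]
\end{proposition}
\begin{proof}
Apply proposition \ref{prop:hmm} to $(\mb x_t,y_t)_{t\in B}$. By joint convexity and Jensen's inequality, $a_{s,t}$ is at most the norm in lemma \ref{lem:forget}. Therefore
\[
H^2\Big(P_B,\bigotimes_{t\in B}p_t\Big)\le Cl/\tau_2+Cl^2n^{-10}\le Cl/\tau_2 .
\]
For $t\in B$, lemma \ref{lem:gauss}(b) gives $\|X_t-x^\circ-\xi_t\|_2\le C$. As $x^\circ+\xi_t\ge x^\circ/2$, convexity and \eqref{eq:first} give $H^2(p_t,p^\circ)\le Cn^{-b_2}=C/\tau_2$. The law of $\xi_t$ is symmetric, so convexity and \eqref{eq:second} give
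\[
H^2(p^\circ,W_{x^\circ})\le C\,\E(|\xi_t|/x^\circ)^{b_4}\le C/\tau_1 .
\]
Both claims follow from subadditivity, the triangle inequality and $\tau_1\le\tau_2$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
Use the same $r$, and hence the same $t_n$, for $\vt$ and $\vt^*$. Stars mark quantities under $\vt^*$. Extra observations can only increase total variation distance, so we may assume $T_n\ge t_n$, with $T_n=t_n$ if $j=0$.

\emph{The transient.} Let $B_0=\{1,\ldots,t_n\}$ and run the two latent processes independently. By joint concavity of $\mathcal A$,
\[
\mathcal A(P_{B_0},P^*_{B_0})\ge\E\prod_{t\le t_n}\mathcal A(W_{X_t},W_{X_t^*}).
\]
Fix an integer $t_1$. For $t\le t_1$, $X_t/n$ and $X_t^*/n$ converge in probability to positive limits. By \eqref{eq:W}, with probability tending to one both laws then put mass at least $1/(Cn)$ on each $y$ between a quarter and a half of $\min(X_t,X_t^*)$. So with probability tending to one, the product over $t\le t_1$ exceeds a constant $\kappa(t_1)>0$.

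Suppose $j\in\{1,2\}$, so that $\iota=\iota^*$. Comparing both laws with $W_{x^\circ}$ by \eqref{eq:first} and \eqref{eq:apriori},
\[
\sum_{t_1<t\le t_n}\E H^2(W_{X_t},W_{X^*_t})\le Cr^{b_2t_1}+Ct_nn^{-b_2/2}.
\]
This is at most $1$ for a suitable fixed $t_1$ and large $n$. Since $\prod(1-u_t)\ge1-\sum u_t$ for $u_t\in[0,1]$, we obtain
\begin{equation}\label{eq:B0}
\liminf_n\mathcal A(P_{B_0},P^*_{B_0})\ge\kappa(t_1)/2 .
\end{equation}

If $j=0$, the levels $\iota,\iota^*$ may differ, and we return to the original horizon $T_n\le A$. The sequences $\nu_t^{(o)}$ and $\nu_t^{*(o)}$, $t\ge1$, lie in a compact subset of $(0,\infty)$, so we can take $\kappa(t_1)=e^{-Ct_1}$. The same concavity bound over $t\le t_1=\lfloor A\rfloor$, together with $1-\TV\ge\mathcal A^2/2$, proves the inequality in this case. From now on $j\in\{1,2\}$.

\emph{The remaining blocks.} The reference law in proposition \ref{prop:iid} is the same under $\vt$ and $\vt^*$: it is $W_{x^\circ}$ for $j=1$, and $p^\circ$ for $j=2$. So $H^2(P_B,P_B^*)\le Cl/\tau_j$ for an interval $B\subset[t_n,n^3]$ of $l$ times. We can therefore split $(t_n,T_n]$ into $k\le CA$ consecutive intervals $B_1,\ldots,B_k$, with $\mathcal A(P_{B_i},P^*_{B_i})\ge1/2$ on each.

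\emph{Independence of the blocks.} Let $s\ge t_n$ be the time just before $B_i$, and let $R_{\mb x}$ be the law of $(y_t)_{t\in B_i}$ given $\mb x_s=\mb x$. That block is independent of $y_{1:s}$ given $\mb x_s$. By convexity, subadditivity and lemma \ref{lem:forget},
\[
\TV\big(P_{[1,s]\cup B_i},\,P_{[1,s]}\otimes P_{B_i}\big)\le\E\,\TV(R_{\mb x_s},R_{\mb x'_s})\le\Big(\sum_{t\in B_i}\E H^2(W_{X_t},W_{X'_t})\Big)^{1/2}\le C\tau_2^{-1/4}.
\]
Hence $\TV(P_n^{\vt},\bigotimes_{i=0}^kP_{B_i})\to0$, and likewise under $\vt^*$. By \eqref{eq:B0} and multiplicativity of $\mathcal A$,
\[
\liminf_n\big\{1-\TV(P_n^{\vt},P_n^{\vt^*})\big\}\ge\tfrac12\big(\kappa(t_1)\,2^{-CA-1}\big)^2 .
\]
As $t_1$ does not depend on $A\ge1$, this is the stated inequality.

Finally, consistency at two distinct points forces the total variation distance between their laws to tend to $1$. If both lie in the equivalence class $\Theta_j^*$, the inequality rules this out along any subsequence on which $T_n/\tau_j$ is bounded.
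\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of theorem \ref{thm:upper}]
Work under $\vt^*$. Since $\tau_j\le n^2$, the truncation in line 1 of algorithm \ref{alg} preserves $T/\tau_j\to\infty$. By lemma \ref{lem:gauss}(a), $\max_{T/3<t\le T}|X_t/n-\iota|\to0$ in probability. Given such a latent path, the $y_t$ are independent, $y_t\le X_t$, and for each $\epsilon>0$ the event $y_t>(1-\epsilon)X_t$ has probability bounded away from zero. Hence $\hat\iota\to\iota$ in probability.

Now let $j\ge1$, so that $T/3\ge t_n$ for large $n$. Put $z_t=(X_t-n\iota)/\sqrt n$. Lemma \ref{lem:gauss}(b) with $p=8$ and a union bound give $\max_{T/3<t\le T}|z_t-G_t|\to0$ in probability. The process $G$ is stationary and ergodic. So for fixed $u$ and $k$, in probability,
\begin{equation}\label{eq:erg}
\langle e^{uz_t}\rangle\to e^{u^2c_0/2},\qquad
\langle e^{u(z_t+z_{t+k})}\rangle\to e^{u^2(c_0+c_k)},\qquad
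\langle z_tz_{t+k}\rangle-\langle z_t\rangle\langle z_{t+k}\rangle\to c_k .
\end{equation}
All means and variances below are conditional on the latent path.

\emph{The statistics \eqref{eq:expstat}.} Let $\psi_t(u)=\kappa_n^{-1}\exp\{u(y_t-n\iota)/\sqrt n\}$. By lemma \ref{lem:exp}, uniformly in $t$, it has mean $(1+o(1))u^{-b}e^{uz_t}$ and second moment at most $Cn^{b/2}e^{2uz_t}$. The variance of $\langle\psi_t(u)\rangle$ is thus at most $Cn^{b/2}T^{-1}\langle e^{2uz_t}\rangle$. If $b<4$, then $n^{b/2}=\tau_1$, so $\langle\psi_t(u)\rangle\to u^{-b}e^{u^2c_0/2}$. Therefore
\[
\frac{\langle Y_t\rangle\langle Y_t^3\rangle}{\langle Y_t^2\rangle^2}=\frac{\langle\psi_t(1)\rangle\langle\psi_t(3)\rangle}{\langle\psi_t(2)\rangle^2}\to(4/3)^be^{c_0}.
\]
For $k\ge1$, each product $\psi_t(1)\psi_{t+k}(1)$ is independent of all but at most two of the others. So their average has variance at most $Cn^bT^{-1}\langle e^{2(z_t+z_{t+k})}\rangle$. If $j=2$ and $b<2$, this tends to zero, and
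\[
\frac{\langle Y_tY_{t+k}\rangle}{\langle Y_t\rangle^2}=\frac{\langle\psi_t(1)\psi_{t+k}(1)\rangle}{\langle\psi_t(1)\rangle^2}\to e^{c_k}.
\]

\emph{The statistics \eqref{eq:polystat}.} These enter the criterion only when $T/n^2\to\infty$. The variables $y_t/\mu_1$ and $U_{t,k}$ have means $X_t$ and $X_tX_{t+k}$, and are bounded by $Cn$ and $Cn^2$. The same variance argument shows that $\hat c_k$ differs from the last expression in \eqref{eq:erg} by $O_P(n/\sqrt T)$.

Thus $\hat c_k\to c_k(\vt^*)$ for every fixed $k$ used at stage $j$. By the triangle inequality and the summability of $2^{-k}$, the criterion in algorithm \ref{alg} converges in probability, uniformly on $\Theta$, to
\[
|\iota(\vt)-\iota(\vt^*)|+\sum_k2^{-k}\min\{1,|c_k(\vt)-c_k(\vt^*)|\}.
\]
The sum is empty for $j=0$, is over $k=0$ for $j=1$, and is over all $k\ge0$ for $j=2$. This function is continuous on the compact set $\Theta$ and vanishes exactly on $\Theta_{j+1}^*$, which proves the theorem.
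\end{proof}

\section{Proofs for section \ref{sec:ex}}\label{app:seir}
\begin{proof}[Proof of proposition \ref{prop:seir}]
Write $d_E=\delta e^{-\rho}$ and $d_I=\delta e^{-\gamma}$.

\emph{Stability.} Since $\mb1^\top F(\mb v)=\delta\mb1^\top\mb v+1-\delta$, the map $F$ preserves the probability simplex. By Brouwer's theorem it has a fixed point $\bnu=(S_*,E_*,\iota,R_*)$ there. Immigration makes $S_*$, $\iota$ and every $\nu_t^{(3)}$ positive, and then $E_*,R_*>0$. Assumption \ref{as:stable}(ii) is immediate.

For a point $(S,E,I,R)$ of the simplex with $S,E,I>0$, such as $\bnu_t$ for $t\ge1$, put
\[
s=\frac S{S_*},\quad e=\frac E{E_*},\quad i=\frac I\iota,\quad p=1-\exp(-\beta\iota),\quad u=\frac{1-\exp(-\beta I)}p,\quad v=\frac{\exp(-\beta I)}{1-p}.
\]
With $\sigma=(1-\delta)\varepsilon/\{(1-d_I)\iota\}\in(0,1)$, one application of $F$ gives
\begin{gather*}
s_+=1-\delta(1-p)+\delta(1-p)sv,\qquad e_+=d_Ee+(1-d_E)su,\\
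i_+=d_Ii+(1-d_I)\{\sigma+(1-\sigma)e\}.
\end{gather*}
Let $g(x)=x-1-\log x$ and
\[
\mathcal V=\frac{g(s)}p+\frac{g(e)}{1-d_E}+\frac{g(i)}{1-d_I}.
\]
Because $g$ is convex and $g(1)=0$,
\[
\mathcal V_+-\mathcal V\le\frac{\delta(1-p)g(sv)-g(s)}p+g(su)-\sigma g(e)-g(i).
\]
From $pu+(1-p)v=1$ we get $pg(su)+(1-p)g(sv)-g(s)=-p\log u-(1-p)\log v$. Hence $\mathcal V_+-\mathcal V\le-\mathcal D$, where
\[
\mathcal D=\sigma g(e)+\frac{(1-\delta)(1-p)}p\,g(sv)+\mathcal Q,\qquad\mathcal Q=g(i)+\log u+\frac{1-p}p\log v .
\]
As a function of $z=\beta I$, both $\mathcal Q$ and its derivative vanish at $z=\beta\iota$, and
\[
\mathcal Q''(z)=\frac1{z^2}-\frac1{4\sinh^2(z/2)}>0 .
\]
So the three terms of $\mathcal D$ are non-negative, and they are summable along the trajectory. This forces $e\to1$, $I\to\iota$ and $sv\to1$, and hence $\bnu_t\to\bnu$.

The functions $\mathcal V$ and $\mathcal D$ vanish at the fixed point together with their gradients, and have positive definite Hessians $\mb H_1,\mb H_2$ there. Expanding $\mathcal V_+-\mathcal V\le-\mathcal D$ to second order shows that the Jacobian $\tilde{\mb J}$ of $F$ within the simplex satisfies $\tilde{\mb J}^\top\mb H_1\tilde{\mb J}\preceq\mb H_1-\mb H_2$. Its spectral radius is therefore less than $1$. The remaining eigenvalue of $\mb J$ is $\delta$, since $\mb1^\top\mb J=\delta\mb1^\top$. This verifies assumption \ref{as:stable}.

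\emph{Analyticity.} The argument above also shows that the fixed point is unique. By the implicit function theorem it is analytic in $\vt$. So is the stationary covariance $\bs\Sigma$, which is the unique solution of $\bs\Sigma=\mb J\bs\Sigma\mb J^\top+\mb V$, and so is $c_k=\mb e_3^\top\mb J^k\bs\Sigma\mb e_3$.

At $\beta=0$ there is a fixed point with $S_*=1-\varepsilon$, $E_*=0$ and $\iota=(1-\delta)\varepsilon/(1-d_I)$, and $\mb J=\delta\mb K^\top$ has spectral radius $\delta$. Its analytic continuation to small $\beta>0$ has positive entries, so it is the fixed point above. All our functions thus extend analytically across $\beta=0$. A nonzero analytic function on $(0,\infty)^3$ vanishes only on a null set, so it is enough to show that no expression in \eqref{eq:dets} is identically zero.

\emph{Expansion at $\beta=0$.} Let $\mb u=\mb e_2-\mb e_1$ and $\mb D=\diag(\bnu)$. Differentiating $\Phi$ gives $\mb L=\mb K^\top+\mb u\mb w^\top$, where $\mb w=\beta S_*e^{-\beta\iota}(\mb e_3-\iota\mb1)$. By \eqref{eq:JV}, $\mb M=\bs\Sigma-\mb D$ solves
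\[
\mb M=\mb J\mb M\mb J^\top+\delta(\mb L\mb D\mb L^\top-\mb K^\top\mb D\mb K),
\]
and $c_k=\iota\,\mb e_3^\top\mb J^k\mb e_3+\mb e_3^\top\mb J^k\mb M\mb e_3$. From now on everything is evaluated at $\beta=0$, a dot denotes $\partial/\partial\beta$, and we take $\rho<\gamma$, so that $d_I<d_E<\delta$. Then $\mb M=\mb0$ and $c_k=\iota d_I^k$, which does not depend on $\rho$. Furthermore
\[
\dot{\mb J}=\delta\,\mb u\{\iota\mb e_1+S_*(\mb e_3-\iota\mb1)\}^\top,\qquad
\dot{\mb M}=\sum_{l\ge0}\mb J^l(\mb u\mb v^\top+\mb v\mb u^\top)(\mb J^l)^\top,\qquad\mb v=S_*\iota\,\mb J(\mb e_3-\bnu).
\]
Direct calculation gives $\mb e_1^\top\mb J^l\mb e_3=0$, $\mb e_3^\top\mb J^l\mb e_3=d_I^l$, $\mb1^\top\mb J^l\mb e_3=\delta^l$ and
\[
h_l:=\mb e_3^\top\mb J^l\mb u=(\delta-d_E)\frac{d_E^l-d_I^l}{d_E-d_I},\qquad\mb e_3^\top\mb J^l\mb v=S_*\iota(1-\iota)d_I^{l+1}.
\]
Therefore
\begin{equation}\label{eq:cdot}
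\dot c_k=\dot\iota\,d_I^k+\delta S_*\iota\sum_{l=0}^{k-1}h_{k-1-l}(d_I^l-\iota\delta^l)+S_*\iota(1-\iota)\sum_{l\ge0}d_I^{l+1}(h_{k+l}+d_I^kh_l).
\end{equation}

The fixed point equations give $\dot\iota=\delta(\delta-d_E)S_*\iota/\{(1-d_E)(1-d_I)\}>0$. This settles the first expression in \eqref{eq:dets}.

For the second, $c_0-\iota$ vanishes identically at $\beta=0$, while \eqref{eq:cdot} gives $\dot c_0-\dot\iota>0$. Since $\partial\iota/\partial\gamma\ne0$, the determinant is nonzero at $\beta=0$.

For the third, view each quantity as a sequence in $k$, and let $\mathcal S$ be the span of $d_I^k$, $kd_I^k$ and $\delta^k$. Summing the geometric series in \eqref{eq:cdot} shows that $\dot c_k\in\lambda d_E^k+\mathcal S$, where
\[
\lambda=S_*\iota\,\frac{\delta-d_E}{d_E-d_I}\left\{\frac\delta{d_E-d_I}+\frac{\delta\iota}{\delta-d_E}+\frac{(1-\iota)d_I}{1-d_Ed_I}\right\}>0 .
\]
Hence $\partial\dot c_k/\partial\rho$ contains the term $-\lambda kd_E^k$, while $\partial c_k/\partial\gamma$ is a nonzero element of $\mathcal S$. The three sequences $\dot c_k$, $\partial\dot c_k/\partial\rho$ and $\partial c_k/\partial\gamma$ are thus linearly independent. Choose $k_1,k_2,k_3$ at which their determinant $\Delta_0$ is nonzero. As $\beta\downarrow0$, the third expression in \eqref{eq:dets} equals $\beta\Delta_0+O(\beta^2)$, so it is not identically zero.
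\end{proof}

\end{document}
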